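# Beyond Sum of Squares Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tractable probabilistic model must remain non-negative while its parameters are learned. Probabilistic circuits (PCs) guarantee this through non-negative weights, squares, or positive semi-definite matrices. We ask what is gained by replacing the square with another non-negative polynomial $P$, and we classify every choice. If $P$ is a sum of squares, the resulting models reduce to sum of squares PCs. Every other $P$, such as Motzkin's, gives polynomial-size tractable models on $d$ Boolean variables that require size $2^{\Omega(d)}$ as monotonic PCs, sums of squared structured circuits, Inception PCs, or positive unital circuits. This holds even when the simulating PC is only decomposable. For products of the new models, the separation persists at total variation error tending to one. Finally, we show that Artin's solution to Hilbert's 17th problem has no efficient version for structured circuits: some positive circuits of polynomial size require size $2^{\Omega(d)}$ as ratios of compatible sums of squares.

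## 1 Introduction

Negative parameters can make a probabilistic circuit (PC) exponentially smaller, but they endanger the non-negativity of its output. A useful model class must therefore be non-negative *by construction*. Squared PCs achieve this by multiplying a circuit with itself (Loconte et al. 2024). Sums of compatible squares (SOCS; Loconte, Mengel, and Vergari 2025), Inception PCs (Wang and Van den Broeck 2025), and positive unital circuits (Zuidberg Dos Martires 2025) extend the idea. In all of them, non-negativity ultimately comes from squares.

Hilbert (1888) showed that squares do not account for all non-negative polynomials. Loconte, Mengel, and Vergari (2025), henceforth LMV, brought this fact to circuits. Their Theorem 4 shows that Motzkin's polynomial is not a SOCS PC *whose input units are polynomials*. On Boolean variables that obstruction disappears, since every non-negative function is then a square. This leaves a question of size: *does Hilbert's phenomenon yield more succinct tractable models?*

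We show that every instance of it does. The step is to use the polynomial as an output unit of the model, in the place where the square used to be.

**Contributions.** We first collect the classes above into one class of *operator PCs* (Section 2). We then prove a dichotomy: a non-negative polynomial can be efficiently simulated by operator PCs if and only if it is a sum of squares (Section 3). Next, we amplify the separation to near-total inapproximability (Section 4). Finally, we allow denominators, as in Hilbert's 17th problem. They capture each of the new classes, yet remain exponentially weaker than general non-negative structured circuits (Section 5). All lower bounds are unconditional.

| Class | Description |
|---|---|
| $\pm_{\mathsf{sd}}$ | Structured circuits with non-negative output |
| $\Sigma^2_{\mathsf{cmp}}$ | Sums of compatible squares |
| $\mathsf{op}$, $\mathsf{op}_{\mathsf{sd}}$ | Operator PCs and structured operator PCs (Definition 1) |
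| $\pm^P$ | A non-negative polynomial $P$ of compatible circuits (Definition 2) |

*Table 1: Circuit classes used in this paper.*

## 2 From Squares to Operator PCs

A circuit consists of univariate input units, weighted sums, and binary products. Its size is its number of edges. It is *smooth* if the inputs of each sum have the same scope, and *decomposable* if those of each product have disjoint scopes. A smooth circuit is *structured* if its products split their scopes according to one binary tree on the variables, called a *vtree*. Circuits following the same vtree are *compatible*.

Compatible circuits of sizes $s,s'$ have a product of size $O(ss')$ on that vtree, and marginals take linear time (Vergari et al. 2021). A SOCS PC is a sum $\sum_i c_i^2$ with compatible $c_i$. Total variation distance between non-negative functions always refers to their normalizations.

To treat many models at once, we use positive unital circuits without their normalization constraints.

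**Definition 1 (Operator PC).** An *operator PC* is a smooth and decomposable circuit whose units compute Hermitian positive semi-definite (PSD) matrices:

- an input unit computes any PSD-valued function of one variable;
- a product unit computes a Kronecker product;
- a sum unit computes $\sum_j\Phi_j(O_j)$ from its inputs $O_j$, where each $\Phi_j$ is completely positive, i.e., of the form $O\mapsto\sum_a K_aOK_a^*$.

The output is a $1\times1$ matrix. The size is the number of edges plus the sum of the orders of all matrices.

**Proposition 1.** *Operator PCs simulate the following with polynomial overhead: decomposable monotonic PCs; real and complex squared PCs and their sums, compatible or not; PSD circuits (Sladek, Trapp, and Solin 2023); the $\mu$SOCS PCs of LMV; and Inception PCs. Structured models keep their vtree. Moreover, conditioning and marginalization do not increase the size of an operator PC, and compatible operator PCs can be multiplied with polynomial overhead.*

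The proof is in Appendix A.1. Dropping structure makes this class exponentially more succinct (Gonçalves and Zuidberg Dos Martires 2026). A lower bound against $\mathsf{op}$ must therefore handle many variable partitions simultaneously.

## 3 Circuits from Non-negative Polynomials

**Definition 2 ($P$-circuit).** Fix a real polynomial $P$ that is non-negative on $\mathbb R^k$. A *$P$-circuit* computes
$$c(\mathbf x)=P\big(c_1(\mathbf x),\dots,c_k(\mathbf x)\big),$$
where the *components* $c_1,\dots,c_k$ are compatible circuits with unconstrained real parameters.

If the components have total size $s$, repeated multiplication gives a structured circuit of size $O(s^{\deg P})$ for $c$. Thus $P$-circuits are non-negative for all parameter values and have exact, tractable marginals. Taking $P(t)=t^2$ recovers squared PCs. The polynomials of Motzkin (1967) and of Choi and Lam (1977) give
$$1+c_1^4c_2^2+c_1^2c_2^4-3c_1^2c_2^2,\qquad 1+c_1^2c_2^2+c_2^2c_3^2+c_3^2c_1^2-4c_1c_2c_3. \tag{1}$$

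**Theorem 1 (Dichotomy).** *Let $P$ be a non-negative polynomial.*

*(i) If $P$ is a sum of squares of polynomials, every $P$-circuit is a SOCS PC with polynomial overhead.*

*(ii) Otherwise, there is a constant $C$ with the following property. For all large $d$, there is a nonzero $P$-circuit $F$ over $d$ Boolean variables, with components of size $O(d^2)$, such that every operator PC within total variation distance $d^{-C}$ of $F$ has size $2^{\Omega(d)}$.*

The exponent is optimal up to a constant, since every non-negative Boolean-input function has a monotonic PC of size $2^{O(d)}$.

The separating function uses the quadratic form that underlies unique disjointness. Let $\deg P=2\ell$, and let $E_1,\dots,E_k$ be edge-disjoint expanders of bounded degree on the vertex set $[d]$. Define
$$T_j=\sum_{uv\in E_j}X_uX_v,\qquad \mu_j=\frac{|E_j|}{4},\qquad \lambda=d^{2\ell+k+3},\qquad F=P\big(\lambda(T-\mu)\big). \tag{2}$$

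Appendix A.2 gives the proof. We build one linear functional that conditions $T$ on a *non-integer* value $\mu+\theta$. It does not depend on any variable partition. Applied to a small operator PC, it returns nearly the squared norm of a smooth function of $\theta$. Applied to $F$, it returns nearly a multiple of $P(\lambda\theta)$. Taylor expansion then expresses $P$ as a limit of sums of squares, which is impossible.

Combining Theorem 1 with Hilbert's classification gives the exact boundary.

**Corollary 1.** *Let $k,\ell\ge1$. SOCS PCs efficiently simulate $P$-circuits for all non-negative $P$ of degree $2\ell$ in $k$ variables if and only if $k=1$, or $\ell=1$, or $(k,2\ell)=(2,4)$. The same holds for operator PCs.*

The two models in (1) are thus the minimal cases that escape sums of squares.

**Relation to PSD rank.** Lee, Raghavendra, and Steurer (2015) proved the first superpolynomial separations of PSD rank from rank for explicit slack matrices. Much stronger bounds are due to OpenAI (2026), Kothari and Lin (2026), and Pelleriti and Pokutta (2026). With a standard variable-selection gadget, such results already separate $\pm_{\mathsf{sd}}$ from $\Sigma^2_{\mathsf{cmp}}$, which is Open Question 2 of LMV.

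Those bounds concern one partition, and their matrices are non-negative for combinatorial reasons such as parity or unsatisfiability. Theorem 1 gives freely parameterized model classes, covers every polynomial, and allows many partitions.

The idea of using Taylor expansion to turn non-sums of squares into semidefinite obstructions is due to Scheiderer (2018), who applied it to infinite semialgebraic sets. Our argument is a finite, quantitative counterpart.

## 4 A Limitation That Survives Approximation

One might hope that the inverse-polynomial error in Theorem 1 is irrelevant to distribution estimation. However, such errors accumulate when a model uses many $P$-units.

**Theorem 2.** *Let $P$ be non-negative and not a sum of squares. There is $\beta>0$ such that, for infinitely many $d$, some product of $P$-circuits over disjoint sets of variables, $d$ in total, has the following properties. It has a structured circuit of size $d^{O(1)}$. Every operator PC of size at most $2^{d^\beta}$ is at total variation distance at least $1-2^{-d^\beta}$ from it.*

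We prove this in Appendix A.3.

## 5 Are All Structured PCs Ratios of Sums of Squares?

Artin (1927) solved Hilbert's 17th problem by showing that every non-negative polynomial satisfies $\sigma_0P=\sigma_1$ for sums of squares $\sigma_0\ne0$ and $\sigma_1$. Denominators therefore remove the obstruction of Theorem 1.

**Proposition 2.** *For fixed $P$, every $P$-circuit over Boolean variables with components of total size $s$ is a pointwise limit of ratios $Q_1/Q_0$, where $Q_0>0$ and $Q_0,Q_1$ are SOCS PCs of size $s^{O(1)}$ on the same vtree.*

Could denominators capture every non-negative structured circuit? Blekherman, Gouveia, and Pfeiffer (2016) proved that denominators can need degree linear in the number of variables. This does not bound their size, as small circuits can have large degree. PSD rank bounds do not settle the question either: by Theorem 1 and Proposition 2, denominators can overcome exponential PSD rank.

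**Theorem 3.** *For infinitely many $d$, there is a function $F:\{0,1\}^d\to[1/8,1]$ with a structured circuit of size $O(d^4)$ and the following property. If $Q_0>0$ and $Q_1$ are compatible operator PCs, on any vtree, and*
$$|Q_1/Q_0-F|\le2^{-d}\quad\text{everywhere},$$
*then one of them has size $2^{\Omega(d)}$.*

No bound is assumed on the parameters or on the range of $Q_0$. Appendix A.4 proves the theorem, and Appendix A.5 proves Proposition 2 and the next two consequences.

**Corollary 2.** *For infinitely many $d$, there is a strictly positive polynomial $R$ on $\mathbb R^d$, computed by a structured circuit of size $O(d^4)$ with polynomial input units, that has no small Artin certificate. Precisely, any identity $\sigma_0R=\sigma_1$, where $\sigma_0\ne0$ and $\sigma_1$ are compatible SOCS PCs with polynomial input units of any degree, requires size $2^{\Omega(d)}$.*

Write $\mathsf{op}_{\mathsf{sd}}+\pm^P$ for the sums of one structured operator PC and one compatible $P$-circuit.

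**Corollary 3.** *For every non-negative $P$ that is not a sum of squares, both inclusions in*
$$\mathsf{op}_{\mathsf{sd}}\ \subset\ \mathsf{op}_{\mathsf{sd}}+\pm^P\ \subset\ \pm_{\mathsf{sd}}$$
*are strict in expressive efficiency, with gaps $2^{\Omega(d)}$.*

Our method does not settle sums of many $P$-circuits, whose common denominator can be exponentially large.

**Open Question 1.** Is there a fixed $P$ such that sums of polynomially many $P$-circuits efficiently simulate $P'$-circuits for every non-negative $P'$?

## 6 Conclusion

Every non-negative polynomial that is not a sum of squares defines tractable models exponentially beyond monotonic, squared, and operator PCs. Denominators absorb each such class, but do not reach all non-negative structured circuits. Our results concern representation. Whether the models in (1) repay their larger normalization cost on data remains to be tested.

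## A Proofs

Expectations are uniform unless stated otherwise. For matrices, $\|\cdot\|$ is the Frobenius norm. For $z\in\{0,1\}^N$, write $|z|=\sum_i z_i$ and $\chi_S(z)=(-1)^{\sum_{i\in S}z_i}$. A *vector polynomial* has coefficients in a finite-dimensional real Euclidean space.

### A.1 Preliminaries

**Proof of Proposition 1.** Monotonic PCs are the case where all orders are one. In a structured circuit $c$, the vector $c_v$ of units at a vtree node $v$ equals $W_v(c_{v'}\otimes c_{v''})$, where $v',v''$ are its children and $W_v$ is a fixed matrix. Hence the matrices $c_vc_v^*$ form an operator PC for $|c|^2$. Sums of squares follow, as do PSD circuits, which are SOCS PCs (LMV, Proposition 2).

Conditioning on a variable, or summing it out, makes its input units constant PSD matrices. These can be absorbed into the completely positive maps. This also covers Inception PCs, which are marginals of complex squared PCs.

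In a structured operator PC, place all units at $v$ along the diagonal of one matrix. That matrix is a completely positive image of the Kronecker product of the corresponding matrices at $v'$ and $v''$. Taking Kronecker products of two compatible circuits, node by node, multiplies their outputs. This covers $\mu$SOCS PCs, which are products of a monotonic and a SOCS PC. ∎

The next lemma adapts the decomposition of Martens and Medabalimi (2014) and LMV.

**Lemma A.1.** *Let $Q$ be an operator PC of size $s$, and let $W$ be a set of at least two of its variables. Then*
$$Q(\mathbf x)=\sum_{a=1}^{L}\operatorname{tr}\big(U_a(\mathbf x_{A_a})\,V_a(\mathbf x_{A_a^c})\big),\qquad L\le s,$$
*with PSD factors of order at most $s$ and $|W|/3\le|A_a\cap W|\le2|W|/3$. If $Q$ is structured, one can take $L=1$, with $A_1$ depending only on the vtree and $W$.*

*Proof.* Call a unit heavy if its scope contains more than $2|W|/3$ variables of $W$. The output is heavy and input units are not. Starting at the output, expand each heavy sum by linearity. Regard each heavy product as a linear function of the input that has more variables of $W$, breaking ties by a fixed order on scopes. Stop at units that are not heavy. Each such unit $\nu$ has more than $|W|/3$ variables of $W$.

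Every path ending at $\nu$ contributes a positive linear functional of its value $O_\nu$. By decomposability, the coefficients depend only on variables outside the scope of $\nu$. The sum over these paths is thus $\operatorname{tr}(O_\nu V)$ with $V$ PSD. In the structured case all stopping units have the same scope, and block-diagonal factors merge the terms. ∎

**Normalizing a factorization.** Suppose $G(x,y)=\operatorname{tr}(U(x)V(y))$ with PSD factors of order $r$, and let $\bar V=\mathbb EV$. Working on the range of $\bar V$, replace $U$ by $\bar V^{1/2}U\bar V^{1/2}$ and $V$ by $\bar V^{-1/2}V\bar V^{-1/2}$. This preserves $G$ and gives
$$\|U(x)\|\le\operatorname{tr}U(x)=\mathbb E_yG(x,y),\qquad \mathbb E_y\|V(y)\|\le\mathbb E_y\operatorname{tr}V(y)\le r. \tag{3}$$

Approximating PSD factors by low-degree squares goes back to Lee, Raghavendra, and Steurer (2015), and related smoothing arguments underlie the 2026 results cited in Section 3. We claim no novelty for this principle. We prove a version whose error has an arbitrarily small exponential base, as Theorem 3 requires.

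**Lemma A.2.** *For all $\delta\in(0,1)$ and $K\ge1$, there is a power of two $b$ such that the following holds for every $N\ge1$. Let $x\in(\{0,1\}^b)^N$ and $y\in[b]^N$ be independent and uniform, and put $z_i=x_{i,y_i}$. If $U(x),V(y)$ are PSD and $\max\|U\|\cdot\max\|V\|\le\kappa$, then some vector polynomial $H$ of degree at most $\delta N$ satisfies*
$$\Big|\,\mathbb E[\operatorname{tr}(UV)\mid z]-\|H(z)\|^2\Big|\le\kappa K^{-N}\quad\text{for all }z\in\{0,1\}^N.$$

*Proof.* Take $b\ge(8K)^{4/\delta}$ and $w=b^{1/4}$. We use the Powers–Størmer type inequality
$$\|(R_0-R_1)^2\|\le\|R_0^2-R_1^2\|\qquad(R_0,R_1\text{ PSD}). \tag{4}$$
To verify it, let $v$ be a unit eigenvector of $R_0-R_1$ with eigenvalue $\xi$. Then
$$|v^*(R_0^2-R_1^2)v|=|\xi|\,v^*(R_0+R_1)v\ge\xi^2.$$
Square this and sum over an orthonormal eigenbasis.

*One block.* Let $\Gamma$ be a PSD-valued function on $\{0,1\}^b$. Put $\bar\Gamma=\mathbb E\Gamma$ and $\hat\Gamma_y=\mathbb E[(-1)^{x_y}\Gamma]$. For fixed $y\in[b]$, define
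$$R_z=\mathbb E[\Gamma\mid x_y=z]^{1/2},\qquad A=\tfrac12(R_0+R_1),\qquad B=\tfrac12(R_0-R_1).$$
Let $\Gamma'(y)=[A\ \ wB]^*[A\ \ wB]$, a PSD matrix of twice the order. With $J(z)=(1,(-1)^z/w)^\top\otimes I$, we have
$$J(z)^*\,\Gamma'(y)\,J(z)=\mathbb E[\Gamma\mid x_y=z].$$
Also $A^2+B^2=\bar\Gamma$, and (4) gives $\|B^2\|\le\|\hat\Gamma_y\|$. Therefore
$$\|\Gamma'(y)\|=\|A^2+w^2B^2\|\le\|\bar\Gamma\|+w^2\|\hat\Gamma_y\|.$$
Since $w^4=b$, Bessel's inequality yields
$$\mathbb E_y\|\Gamma'(y)\|^2\le2\|\bar\Gamma\|^2+2\sum_y\|\hat\Gamma_y\|^2\le2\,\mathbb E\|\Gamma\|^2.$$

*All blocks.* Start from $U$ and apply this step to $x_1,\dots,x_N$ in turn. Each time, apply it to the whole enlarged matrix, with all other arguments fixed. The matrices $J$ do not depend on $x$, so they commute with the later conditional expectations.

The result is a PSD matrix $\Gamma(y)$, with blocks indexed by subsets of $[N]$, such that $\mathbb E\|\Gamma(y)\|^2\le2^N\max\|U\|^2$ and
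$$\mathbb E[U\mid y,z]=\sum_{S,S'}\chi_S(z)\chi_{S'}(z)\,w^{-|S|-|S'|}\,\Gamma_{SS'}(y).$$
Let $I_S$ be the inclusion of block $S$. Let $H_S$ be the function
$$y\mapsto w^{-|S|}\,\Gamma(y)^{1/2}I_SV(y)^{1/2},$$
with squared norm $\mathbb E_y\|\cdot\|^2$. Since $y$ and $z$ are independent,
$$\mathbb E[\operatorname{tr}(UV)\mid z]=\Big\|\sum_S\chi_S(z)H_S\Big\|^2,\qquad \|H_S\|^2=w^{-2|S|}\,\mathbb E_y\operatorname{tr}(\Gamma_{SS}V)\le\kappa2^{N/2}w^{-2|S|}.$$
The full sum has norm at most $\sqrt\kappa$. Its terms with $|S|>\delta N$ have total norm at most
$$\sqrt\kappa\,2^{5N/4}(8K)^{-N}\le\sqrt\kappa\,K^{-N}/3.$$
Dropping them gives $H$. ∎

### A.2 Proof of Theorem 1

For (i), write $P=\sum_i q_i^2$. Each $q_i(c_1,\dots,c_k)$ has a circuit of polynomial size on the common vtree.

For (ii), all constants depend only on $P$, and $d$ is large. A partition of $[d]$ is *balanced* if both sides have at least $d/3$ elements.

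**The separating function.** Take $k$ independently and randomly relabeled copies of a bounded-degree expander on $[d]$. The expected number of edges shared between copies is $O(1)$. Fix such a choice and delete the shared edges. This gives disjoint sets $E_1,\dots,E_k$, each with $\Omega(d)$ edges across every balanced partition. We call $j$ the *color* of the edges in $E_j$.

Define $F$ by (2). Each component has $O(d)$ monomials, so it has a circuit of size $O(d^2)$ on any vtree. Let $\mathcal B=[-1,1]^k$. Choose $M=d^{O(1)}$ that bounds both $F$ and $P(\lambda\theta)$ for $\theta\in\mathcal B$.

**Conditioning on non-integer values.** Let $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, with $\operatorname{sinc}0=1$. For $\theta\in\mathcal B$, define
$$\Lambda_\theta[G]=\mathbb E\Big[G\prod_{j=1}^k\operatorname{sinc}(\mu_j+\theta_j-T_j)\Big].$$
Then $|\Lambda_\theta[G]|\le\mathbb E|G|$, and $\Lambda_\theta[1]$ is $O(1)$-Lipschitz in $\theta$.

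Extend binomial coefficients to real lower arguments using the Gamma function. The next identity shows that, on a cube, the sinc weight is a multiple of the knapsack functional of Grigoriev (2001a).

**Lemma A.3.** *If $q$ is a polynomial of degree at most $n$ and $u\in\mathbb R$, then*
$$\sum_{t=0}^n\binom nt q(t)\operatorname{sinc}(u-t)=\binom nu q(u).$$

*Proof.* By continuity, assume $u\notin\mathbb Z$. Put $\Pi(u)=\prod_{t=0}^n(u-t)$. Lagrange interpolation and Euler's reflection formula give, respectively,
$$q(u)=\frac{\Pi(u)}{n!}\sum_{t=0}^n\binom nt\frac{(-1)^{n-t}q(t)}{u-t},\qquad \binom nu=\frac{(-1)^n\,n!\,\sin\pi u}{\pi\,\Pi(u)}.$$
Multiply the two identities. ∎

**Sums of smooth squares.** Fix a sufficiently large constant $C_0$. Let $\mathcal S$ be the convex cone of finite sums $\sum_a(w_aq_a)^2$ on $\mathcal B$, where:

- each $q_a$ is a real polynomial of degree at most $d$ in each variable;
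- each $w_a\ge1/C_0$ is smooth, with partial derivatives of orders $0,\dots,\ell+1$ bounded by $C_0$.

**Lemma A.4.** *Let $8\le m\le d$ and $u\in[3m/8,5m/8]^k$. Let $H$ be a vector polynomial of degree at most $m/8$ in $z=(z^1,\dots,z^k)\in(\{0,1\}^m)^k$. Then $\mathcal S$ contains*
$$\theta\mapsto\mathbb E_z\Big[\|H(z)\|^2\prod_j\operatorname{sinc}(u_j+\theta_j-|z^j|)\Big].$$

*Proof.* We use the harmonic decomposition underlying Blekherman's symmetrization theorem (Lee et al. 2016; Filmus and Mossel 2019). There are polynomials $h_\alpha$ on $\{0,1\}^m$, of degrees $a(\alpha)\le m/2$, with two properties. First, for integers $0\le t\le m$,
$$\sum_{|z|=t}h_\alpha(z)h_{\alpha'}(z)=\mathbf 1[\alpha=\alpha']\binom{m-2a(\alpha)}{t-a(\alpha)}.$$
Second, each function of degree at most $D\le m/2$ equals $\sum_{a(\alpha)\le D}q_\alpha(|z|)h_\alpha(z)$ for polynomials $q_\alpha$ of degree at most $D-a(\alpha)$.

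Expand $H$ in this way in all $k$ groups. Its coefficients are vector polynomials $q_{\boldsymbol\alpha}(|z^1|,\dots,|z^k|)$. Write $a_j=a(\alpha_j)\le m/8$. Orthogonality, followed by Lemma A.3 in each coordinate with $n=m-2a_j$, turns the expectation into
$$2^{-km}\sum_{\boldsymbol\alpha}\|q_{\boldsymbol\alpha}(u+\theta)\|^2\prod_j\binom{m-2a_j}{u_j+\theta_j-a_j}.$$

Let $w_{\boldsymbol\alpha}(\theta)^2$ be the last product divided by its value at $\theta=0$. The Gamma arguments that vary with $\theta$ lie in $[m/4,m]$. First derivatives of $\log w_{\boldsymbol\alpha}$ are halved differences of digamma values on this interval, and so are bounded. Higher derivatives are bounded because polygamma functions of positive order are bounded on $[1,\infty)$. Since $w_{\boldsymbol\alpha}(0)=1$, a constant $C_0$ depending only on $k,\ell$ suffices. ∎

**Lemma A.5.** *There is $\gamma>0$ such that the following hold uniformly in $\theta\in\mathcal B$.*

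*(a) Let $G=\operatorname{tr}(U(\mathbf x_A)V(\mathbf x_{A^c}))$ for any balanced partition $(A,A^c)$, with PSD factors satisfying $\max\|U\|\cdot\max\|V\|\le\kappa$. Then $\Lambda_\theta[G]=S(\theta)+O(\kappa2^{-\gamma d})$ for some $S\in\mathcal S$.*

*(b) $\Lambda_\theta[F]=P(\lambda\theta)\Lambda_\theta[1]+O(M2^{-\gamma d})$.*

*(c) $\Lambda_0[1]=\Omega(d^{-k/2})$.*

*Proof.* Take $b$ from Lemma A.2 with $\delta=1/(8k)$ and $K=2$. Fix a balanced partition. For (b) and (c), any one will do.

*A random restriction.* Greedily choose $\Omega(d)$ crossing edges of each color so that their closed neighborhoods in $\bigcup_jE_j$ are pairwise disjoint. This is possible because each choice excludes $O(1)$ edges. Group the chosen edges into blocks of $b$ edges of the same color.

Under a uniform assignment, call a block *active* if exactly one of its endpoints in $A^c$ equals $1$ and all outside neighbors of its endpoints equal $0$. Blocks are active independently, with probability bounded below by a positive constant. So, for some $m=\Theta(d)$ independent of the partition, each color has at least $m$ active blocks except with probability $2^{-\Omega(d)}$.

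When this happens, select the first $m$ active blocks of each color. Let $\rho$ record the selected blocks and the values of all variables other than their endpoints. Given $\rho$, selected block $i$ has a uniform string $x_i\in\{0,1\}^b$ on the $A$ side and a uniform position $y_i\in[b]$ of its unique $1$ on the other side. All of these are independent. Group the bits $z_i=x_{i,y_i}$ by color into $z^1,\dots,z^k$. Then
$$T_j=T_j^0(\rho)+|z^j|.$$

Put $u_j=\mu_j-T_j^0(\rho)$, so that
$$u_j-m/2=(\mu_j-T_j)+(|z^j|-m/2). \tag{5}$$
Call the outcome *good* if there are enough active blocks and $u\in[3m/8,5m/8]^k$. The last condition depends only on $\rho$. We have $\mathbb ET_j=\mu_j$, and each variable changes $T_j$ by $O(1)$. The bounded differences inequality, applied to both terms in (5), shows that the outcome is good with probability at least $1-2^{-\gamma d}$. Here $\gamma>0$ is a constant, chosen also to satisfy $\gamma d\le km$.

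*(a)* For good $\rho$, the sinc weight is $\prod_j\operatorname{sinc}(u_j+\theta_j-|z^j|)$. By Lemma A.2 with $N=km$, we have $\mathbb E[G\mid\rho,z]=\|H_\rho(z)\|^2$ up to an error $\kappa2^{-km}$, where $\deg H_\rho\le m/8$. Apply Lemma A.4 and average over good $\rho$. The other outcomes contribute at most $\kappa2^{-\gamma d}$.

*(b)* For good $\rho$, the function $F$ is a polynomial of degree at most $2\ell\le m$ in $|z^1|,\dots,|z^k|$. Its value at $u+\theta$ is $P(\lambda\theta)$. By Lemma A.3, the contribution of $\rho$ to $\Lambda_\theta[F-P(\lambda\theta)]$ vanishes. The other outcomes contribute $O(M2^{-\gamma d})$.

*(c)* By Lemma A.3, the conditional mean of the sinc weight at $\theta=0$ is $\prod_j2^{-m}\binom m{u_j}>0$ for good $\rho$. By (5) and Chebyshev's inequality, with probability at least $1/2$ the outcome is good and all $|u_j-m/2|$ are $O(\sqrt d)$. Stirling's formula then makes this product $\Omega(d^{-k/2})$. Outcomes that are not good contribute at most $2^{-\gamma d}$ in absolute value. ∎

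**Combining the partitions.** Suppose, for infinitely many $d$, that an operator PC $Q$ of size $s\le2^{\gamma d/8}$ satisfies
$$\mathbb E|Q-F|\le d^{-k}. \tag{6}$$
Write $Q=\sum_aG_a$ by Lemma A.1, and normalize each term as in (3). Put $R=2^{\gamma d/4}$. Set $U_a$ to zero wherever $\|U_a\|>R\,\mathbb EG_a$, and set $V_a$ to zero wherever $\|V_a\|>Rs$. Call the resulting term $G_a'$.

This changes $G_a$ on a set of probability at most $2/R$. Hence
$$\mathbb E|G_a-G_a'|\le\mathbb E(G_a-M)_++2M/R.$$
The terms are non-negative and $F\le M$, so
$$\sum_a(G_a-M)_+\le(Q-M)_+\le|Q-F|.$$
It follows that $\mathbb E|F-\sum_aG_a'|\le2d^{-k}+2sM/R=O(d^{-k})$.

Apply Lemma A.5(a) to $G_a'$ with $\kappa=R^2s\,\mathbb EG_a$. The errors sum to $O(R^2s\,\mathbb EQ\cdot2^{-\gamma d})=2^{-\Omega(d)}$. Now use (b), and divide by $\Lambda_0[1]$ using (c). We obtain $S\in\mathcal S$ with
$$S(\theta)=P(\lambda\theta)\,\frac{\Lambda_\theta[1]}{\Lambda_0[1]}+o(1)\quad\text{uniformly on }\mathcal B.$$
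Since $\Lambda_\theta[1]$ is bounded and Lipschitz, and $d^{k/2}/\lambda\to0$, this gives
$$\max_{\mathcal B}S=O(\lambda^{2\ell}d^{k/2}),\qquad S(t/\lambda)=P(t)+o(1)\quad\text{uniformly for }t\in\mathcal B. \tag{7}$$

**Recovering a sum of squares.** Write $S=\|\Psi\|^2$ with $\Psi=(w_aq_a)_a$, and let $q=(q_a)_a$. Since $w_a\ge1/C_0$, (7) gives $\|q\|=O(\lambda^\ell d^{k/4})$ on $\mathcal B$.

Markov's polynomial inequality states that $\max|p'|\le d^2\max|p|$ on $[-1,1]$ when $\deg p\le d$. Apply it to $\langle q,v\rangle$ for unit vectors $v$, and then use the Leibniz rule. Every partial derivative of $\Psi$ of order $\ell+1$ has norm $O(\lambda^\ell d^{2\ell+2+k/4})$ on $\mathcal B$.

Let $\Psi_\ell$ be the Taylor polynomial of $\Psi$ of degree $\ell$ at $0$. For $t\in\mathcal B$,
$$\|\Psi(t/\lambda)-\Psi_\ell(t/\lambda)\|=O\big(d^{2\ell+2+k/4}/\lambda\big)=o(1).$$
By (7), the polynomials $\|\Psi_\ell(t/\lambda)\|^2$ converge to $P$ uniformly on $\mathcal B$. Each is a sum of squares of polynomials of degree at most $\ell$. In an $L^2(\mathcal B)$-orthonormal basis of these polynomials, their PSD Gram matrices have bounded trace. A subsequence converges to a PSD Gram matrix for $P$. Thus $P$ is a sum of squares, a contradiction.

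So (6) fails for all large $d$. Taking $Q=0$ shows that $F\ne0$. Finally, suppose $Q$ is within total variation distance $d^{-C}$ of $F$. After rescaling to $\mathbb EQ=\mathbb EF$, we have $\mathbb E|Q-F|\le2Md^{-C}$. For a large enough constant $C$ this implies (6), so $Q$ has size greater than $2^{\gamma d/8}$. ∎

### A.3 Proof of Theorem 2

Let $p$ be the distribution from Theorem 1(ii) on $n$ variables, with $C$ an integer. Take $L=n^{2C+1}$ independent copies, so that $d=n^{2C+2}$. Their product has a structured circuit of polynomial size.

Let $q$ be the distribution of an operator PC of size $2^{o(n)}$. By Proposition 1, the distribution of any block given a positive-probability assignment to the preceding blocks is computed by an operator PC of no greater size. Its total variation distance from $p$ therefore exceeds $n^{-C}$.

The affinity $\mathrm{BC}(p,p')=\sum_{\mathbf x}\sqrt{p(\mathbf x)p'(\mathbf x)}$ satisfies $1-\mathrm{TV}\le\mathrm{BC}\le\sqrt{1-\mathrm{TV}^2}$. Summing out the blocks from last to first gives
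$$1-\mathrm{TV}(p^{\otimes L},q)\le\mathrm{BC}(p^{\otimes L},q)\le(1-n^{-2C})^{L/2}\le e^{-n/2}.$$
Take $\beta=1/(2C+3)$. ∎

### A.4 Proof of Theorem 3

**A system of parity equations.** We use the theorem of Grigoriev (2001b) and Schoenebeck (2008). There are constants $\Delta,\alpha>0$ for which a random system of $\Delta m$ equations $\chi_{S_a}(z)=\epsilon_a$, with $z\in\{0,1\}^m$, $|S_a|=3$ and $\epsilon_a=\pm1$, has the following properties with probability $1-o(1)$.

1. Every assignment violates at least a quarter of the equations.
2. There is a linear functional $\mathcal L$ on real functions of $z$ with $\mathcal L[1]=1$ and $|\mathcal L[\chi_S]|\le1$ for all $S$. It satisfies $\mathcal L[h^2]\ge0$ when $\deg h\le\alpha m$, and $\mathcal L[\epsilon_a\chi_{S_a}h]=\mathcal L[h]$ for all $a$ when $\deg h\le2\alpha m$.

Here $\mathcal L$ is the usual pseudo-expectation, extended by zero to characters of high degree.

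The expected sum of the squared occurrence counts of the variables is $O(m)$. Fix a system with properties 1 and 2 for which this sum is $O(m)$. By Cauchy–Schwarz, there is a constant $0<\delta\le\alpha$ such that any $2\delta m$ variables occur in at most $1/16$ of the equations. Define
$$f(z)=\frac1{\Delta m}\sum_a\frac{1-\epsilon_a\chi_{S_a}(z)}2-\frac18\ \in[1/8,1].$$

Take $b$ from Lemma A.2 with this $\delta$ and $K=8$. Set $F_0(x,y)=f(x_{1,y_1},\dots,x_{m,y_m})$, with each $y_i$ encoded by $\log_2b$ bits. Since $b$ is constant, $F_0$ is a multilinear polynomial with $O(m)$ monomials.

**Handling every vtree.** We use variable selection in the manner of Lam and Ruzzo (1992). Let $n=bm$. Introduce data bits $X_1,\dots,X_{3n}$ and marker bits $A_j,B_j$ for $j\in[3n]$, so that $d=9n$. Read $x$ from the first $n$ data bits with $A_j=1$. Read $y$ from the first $m\log_2b$ data bits with $B_j=1$. In both cases, pad with ones if there are too few. Let $F=F_0(x,y)$.

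Each monomial can be evaluated by scanning $A_1,B_1,X_1,A_2,\dots$ while storing two counters and the current markers. This is an ordered branching program of size $O(n^3)$. Summing over the monomials gives a structured circuit of size $O(d^4)$.

Let $Q_0,Q_1$ be as in the theorem, with sizes at most $r$. Apply Lemma A.1 with $W$ the set of data bits. Both circuits factor across the same partition, which has at least $n$ data bits on each side. Set the markers so that $x$ is read from one side and $y$ from the other, and fix the unused data bits. We obtain matrices $Q_0(x,y)>0$ and $Q_1(x,y)$ with PSD factorizations of order at most $r$, such that
$$|Q_1-F_0Q_0|\le2^{-d}Q_0. \tag{8}$$

**Taming the denominator.** Relation (8) is invariant under common rescalings of rows and columns. We exploit this freedom, as Forster (2002) did for sign rank. Every positive matrix can be rescaled to have all row and column means equal to one (Sinkhorn 1967). Do so for $Q_0$, and apply the same scaling to $Q_1$. Then $Q_1\le2Q_0$.

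Normalize both factorizations as in (3). All row factors now have norm at most $2$. In both matrices, set to zero every column in which either column factor has norm greater than $4r$. At most half of the columns are affected. Thus (8) still holds, $\mathbb EQ_0\ge1/2$, and Lemma A.2 applies with $\kappa=8r$.

Put $\eta=\kappa8^{-m}$ and $g_i(z)=\mathbb E[Q_i\mid z]$. There are vector polynomials $H_i$ of degree at most $\delta m$ such that $h_i=\|H_i\|^2$ satisfies $|g_i-h_i|\le\eta$. By (8), $|g_1-fg_0|\le2^{-d}\kappa\le\eta$. Consequently,
$$|h_1-fh_0|\le3\eta. \tag{9}$$

**The denominator must vanish on average.** For $\omega\in\{0,1\}^m$, let $\mathcal L_\omega[h]=\mathcal L[h(\,\cdot\oplus\omega)]$. Then $|\mathcal L_\omega[h]|\le2^m\max|h|$, and $\mathcal L_\omega[h_i]\ge0$. Property 2 also gives
$$\mathcal L_\omega[fh_0]=\Big(\frac1{\Delta m}\sum_a\frac{1-\chi_{S_a}(\omega)}2-\frac18\Big)\mathcal L_\omega[h_0].$$
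If $|\omega|\le2\delta m$, the factor in parentheses is at most $-1/16$. Applying $\mathcal L_\omega$ to (9) therefore yields
$$0\le\mathcal L_\omega[h_0]\le48\cdot2^m\eta\qquad(|\omega|\le2\delta m). \tag{10}$$

As a function of $\omega$,
$$\mathcal L_\omega[h_0]=\sum_S\hat h_0(S)\,\mathcal L[\chi_S]\,\chi_S(\omega)$$
has degree at most $2\delta m$ and mean $\mathbb Eh_0$. Expand it in the monomials $\prod_{i\in S}\omega_i$. By Möbius inversion, the coefficient indexed by $S$ is a signed sum of $2^{|S|}$ values covered by (10). The corresponding monomial has mean $2^{-|S|}$. Summing over at most $2^m$ sets gives $\mathbb Eh_0\le48\cdot4^m\eta$. Hence
$$\tfrac12\le\mathbb Eg_0\le49\cdot4^m\eta=392\,r\,2^{-m}.$$
So $r\ge2^m/784=2^{\Omega(d)}$. ∎

### A.5 Consequences for ratios

**Proof of Proposition 2.** Fix an Artin identity $\sigma_0P=\sigma_1$, and write $c=(c_1,\dots,c_k)$. Since $c$ takes finitely many values, there are arbitrarily small $\xi\in\mathbb R^k$ with $\sigma_0(c(\mathbf x)+\xi)>0$ for all $\mathbf x$. By Theorem 1(i), each $Q_i=\sigma_i(c+\xi)$ is a SOCS PC of size $s^{O(1)}$. Their ratio is $P(c+\xi)$, which tends to $P(c)$ as $\xi\to0$. ∎

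**Proof of Corollary 2.** Extend the input units of the circuit in Theorem 3 to affine functions. The circuit then computes the multilinear extension $\tilde F$ of $F$. Put
$$R=\tilde F+K\sum_{j=1}^d(X_j^2-X_j)^{2d},$$
where the sum runs over all $d$ variables. The polynomial $\tilde F$ is positive in a neighborhood of $\{0,1\}^d$. Outside that neighborhood, its ratio to the displayed sum is bounded. So $R>0$ for large $K$, and $R$ has a structured circuit of size $O(d^4)$.

Given $\sigma_0R=\sigma_1$, choose a small generic $\xi\in\mathbb R^d$ such that $\sigma_0(\mathbf x+\xi)>0$ and $|R(\mathbf x+\xi)-F(\mathbf x)|\le2^{-d}$ for every Boolean $\mathbf x$. The shift changes only input units. Proposition 1 and Theorem 3 now apply to $Q_i(\mathbf x)=\sigma_i(\mathbf x+\xi)$. ∎

**Proof of Corollary 3.** The first inclusion holds up to polynomial overhead when the $P$-circuit is given weight zero; we allow non-negative weights in the sum. Theorem 1 makes it strict. The second inclusion follows by writing matrix-valued units in real coordinates.

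Suppose the function of Theorem 3 equals $Q+aP(c)$, with $a\ge0$ and total size $s$. By Proposition 2, it is a limit of ratios $(QQ_0+aQ_1)/Q_0$. By Proposition 1, their numerators and denominators are compatible operator PCs of size $s^{O(1)}$. Theorem 3 forces $s=2^{\Omega(d)}$. ∎
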